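\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dfc}{\operatorname{def}}

\begin{document}
\title{Tight Running Times of the Single Proposal Deal-Agreement Algorithms for Load Balancing in General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Running Times of Single Proposal Load Balancing}
\institute{}
\maketitle

\begin{abstract}
Processors in a network can even out their work by handing load to their neighbors. Dinitz, Dolev and Kumar gave two local monotonic synchronous algorithms for this task, in which a node makes a single proposal per round. They proved that the discrete algorithm reaches a \emph{1-Balanced} state, where neighboring loads differ by at most 1, in $O(nD\log(nK/D)+nD^2)$ rounds. Here the graph has $n$ nodes and diameter $D$, and $K$ is the initial discrepancy. We show that on every static connected graph $O(nD\log(1+K/D))$ rounds suffice. For $K$ and $D$ of order $n$, this lowers the bound from cubic to quadratic. The main step bounds the running time by $3K$ times the largest number of nodes in a ball of radius $K$. For the continuous algorithm and final discrepancy $\epsilon$, we improve $O(nD\log(nK/\epsilon))$ to $O(nD\log(K/\epsilon))$. For $D\ge2$, and $K\ge4$ or $K\ge 8\epsilon$, respectively, both running times are tight in the worst case. In the same range, they are optimal up to the logarithmic factor among all algorithms, even centralized ones, in which a node sends and receives at most once per round and a transfer moves at most half of the load difference. Within that class they are optimal up to a constant when $D=\Theta(n)$, and the discrete one also when $K=O(D)$.
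\end{abstract}

\section{Introduction}
\label{s:intro}

An instance of the load balancing problem is a connected undirected graph $G=(V,E)$, with $n$ nodes and diameter $D$, together with a non-negative load at each node. The nodes work in synchronous rounds and may pass load over the edges. Loads and transfers are real numbers in the \emph{continuous} setting and integers in the \emph{discrete} one. The \emph{discrepancy} of a state is the difference $L_{max}-L_{min}$ between its largest and smallest loads, and $K$ denotes the initial discrepancy. In the continuous setting, the aim is a discrepancy of at most $\epsilon$. In the discrete setting, the aim is a \emph{1-Balanced} state, in which the loads at the two ends of every edge differ by at most 1. The graph is static unless we say otherwise, and logarithms are binary.

The classical solutions use diffusion or averaging over matchings, and their analysis is spectral \cite{Cyb,RSW}. Dinitz, Dolev and Kumar \cite{DDK} let neighbors negotiate instead. In their \emph{single proposal} algorithms, a node offers half of the load difference to a least loaded neighbor, and accepts a largest offer made to it. These algorithms are deterministic and need no knowledge of the graph. They are also \emph{monotonic}: load moves only toward less loaded nodes, $L_{max}$ does not grow, and $L_{min}$ does not drop. The bounds proved in \cite{DDK} are $O(nD\log(nK/\epsilon))$ rounds in the continuous setting and $O(nD\log(nK/D)+nD^2)$ rounds in the discrete one. The journal version \cite{DDKj} extends these bounds to dynamic graphs. We know of no better ones for these algorithms.

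Three questions remain after that work:
\begin{itemize}
\item Is the term $nD^2$ needed? It comes from counting just one transfer per round. The authors of \cite{DDK} point this out and expect that their bounds can be improved.
\item The algorithms are local, but the bounds grow with $n$. Can the running time be bounded through the sizes of neighborhoods alone?
\item How far are the algorithms from the best possible ones of their kind?
\end{itemize}

For the last question we fix the following class. A round is \emph{fair} if each node sends load at most once and receives load at most once, and the amount sent from $u$ to a neighbor $v$ is at most half of the excess of the load of $u$ over that of $v$ at the start of the round. A \emph{fair algorithm} is any rule, possibly centralized or randomized, that performs only fair rounds. The class contains both single proposal algorithms and the match-and-balance algorithms of \cite{FHS}.

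We prove the following results, which hold however ties are broken. The lower bounds are worst-case bounds for $n\ge4$ and $2\le D<n$, with $K\ge4$ in the discrete setting and $K\ge8\epsilon$ in the continuous one.
\begin{itemize}
\item The discrete algorithm reaches a 1-Balanced state in $O(nD\log(1+K/D))$ rounds, and this is \emph{tight} (Theorems~\ref{t:disc} and~\ref{t:tight}).
\item It also finishes within $3Kb$ rounds, if every ball of radius $K$ has at most $b$ nodes (Theorem~\ref{t:local}). It takes $O(K^2)$ rounds on paths and cycles, and $O((\Delta-1)^{K-1})$ rounds on graphs of maximum degree $\Delta\ge3$, \emph{regardless of $n$}.
\item The continuous algorithm reaches discrepancy $\epsilon<K$ in $O(nD\lceil\log(K/\epsilon)\rceil)$ rounds, and this is tight as well (Theorems~\ref{t:cont} and~\ref{t:tight}).
\item \emph{Every fair algorithm} needs $\Omega(n\min\{K,D\}+D^2\log(1+K/D))$ rounds in the discrete setting and $\Omega(nD+D^2\log(K/\epsilon))$ rounds in the continuous one (Theorem~\ref{t:fair}).
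\end{itemize}

To compare with \cite{DDK,DDKj}, take $K=\Theta(D)$. The earlier discrete bound is then $O(nD\log n+nD^2)$, ours is $O(nD)$, and no fair algorithm has a better worst case. The continuous upper bound is only a small sharpening of the argument in \cite{DDK}. The main contributions are Theorem~\ref{t:local}, which removes the term $nD^2$, and the lower bounds.

\medskip\noindent
\textbf{Organization of the paper.} The rest of this section explains the main idea and reviews earlier work. The upper bounds are in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}. Section~\ref{s:concl} lists what remains open.

\subsection{Sequential vs Pipelined Transfers}

Join the centers of two stars with $\Theta(n)$ leaves by a path of length about $D$, and let the load grow by 2 along every edge from one end of this tree to the other. Balancing moves $\Omega(nD)$ units of load over $\Omega(D)$ edges each. So the \emph{total work} can really be of order $nD^2$, and a better time bound has to exploit concurrency. In this example, the units can follow one another along the path as in a pipeline.

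We show that pipelining takes place in every graph and from every initial state. Picture the load of a node as a stack of units. Some units rest on a 1-Balanced base, and we call the others loose. If there are loose units at height $h$ and none at height $h-1$, then in the next round some unit drops from height at least $h$ to a height below $h$. We assign to each height $h$ the estimate $h+2M(h)$ of the remaining time, where $M(h)$ measures the work left for that height. A height with the largest estimate is always of the kind just described. Hence the largest estimate falls in every round.

\subsection{Related Work}

\emph{Proposal based algorithms.} Averaging by offers and acceptances was analyzed by Nedi\'c et al.\ \cite{NOOT}. In parallel with \cite{DDK}, Gilbert et al.\ \cite{GMPS} studied a close variant of the continuous algorithm in dynamic networks. They proved the bound $O(\min\{n^2\log(n\Lambda/\epsilon),\,n\Lambda/\epsilon\})$, where $\Lambda$ is the total load. They also note that global coordination balances a static network in $O(n)$ rounds, when transfers need not be fair.

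\emph{Locally optimal load balancing.} Feuilloley, Hirvonen and Suomela \cite{FHS} compute 1-Balanced states in the LOCAL model, with unrestricted transfers. For loads of at most $L$, they need $O(L)$ rounds on paths and $O(L^3\Delta^L)$ rounds on graphs of maximum degree $\Delta$. They prove lower bounds of $\Omega(L^2)$ for match-and-balance algorithms on paths, and of $\Delta^{\Omega(L)}$ for algorithms that move $\mathrm{poly}(L)$ units per edge and round. We borrow from them the notions of slots, cones and frozen units, and the observation that sorted loads on a path stay sorted. Brandt et al.\ \cite{BKRSU} analyze a proposal algorithm for a token dropping game in which each edge is used only once.

\emph{Randomized rounding.} Averaging over matchings with random rounding reaches a constant discrepancy within the spectral time bound, with high probability \cite{SS,BEF}. It may move a unit between loads that differ by 1, so it is not fair in our sense.

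\emph{Pipelining.} Bounds of the form ``number of items plus length of the route'' are known for greedy packet scheduling \cite{CKMP}, and they are the model for Theorem~\ref{t:local}. In our problem, routes and destinations are not given in advance, and units block one another. Durand-Lose \cite{DL} proved that the parallel one-dimensional sand pile started from one column settles in time linear in the number of grains. Measuring progress by the heights of units is standard in load balancing, see, e.g., \cite{GLM}.

Table~\ref{tab} collects the bounds in terms of $n$, $D$ and $K$.

\begin{table}[t]
\caption{Worst-case numbers of rounds on static graphs. The lower bounds assume $n\ge4$, $2\le D<n$, and $K\ge8\epsilon$ (continuous) or $K\ge4$ (discrete).}
\label{tab}
\centering\scriptsize
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
 & Continuous, discrepancy $\epsilon$ & Discrete, 1-Balanced\\
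\hline
Single proposal \cite{DDK,DDKj} & $O(nD\log(nK/\epsilon))$ & $O(nD\log(nK/D)+nD^2)$\\
Single proposal, this paper & $\Theta(nD\log(K/\epsilon))$ & $\Theta(nD\log(1+K/D))$\\
Any fair algorithm, this paper & $\Omega(nD+D^2\log(K/\epsilon))$ & $\Omega(n\min\{K,D\}+D^2\log(1+K/D))$\\
\hline
\end{tabular}
\end{table}

\section{Upper Bounds for the Single Proposal Algorithms}
\label{s:upper}

We write $x(v)$ for the load of $v$ in a state $x$, and $x_t$ for the state after $t$ rounds. When a single round is considered, it leads from $x$ to $x'$. Put $\phi(d)=d/2$ and $\rho=0$ in the continuous setting, and $\phi(d)=\lfloor d/2\rfloor$ and $\rho=1$ in the discrete one. In both settings, $d\le2\phi(d)+\rho$.

Algorithm~\ref{alg} restates Algorithms 1 and 2 of \cite{DDK}. We call its two versions the \emph{continuous algorithm} and the \emph{discrete algorithm}. Each round is fair and takes three communication steps.

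\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Single Proposal \cite{DDK}: one round at node $u$, with arbitrary ties}
\label{alg}
Choose a neighbor $v$ of least load\;
\lIf{$\phi(x(u)-x(v))>0$}{propose this amount to $v$}
\lIf{$u$ received proposals}{accept one of the largest amount}
Carry out the accepted transfers, and report the new load to the neighbors\;
\end{algorithm}

\subsection{Analysis of the Continuous Algorithm}

The lemmas of this subsection hold in both settings. The first one lets us treat the transfers of a round separately.

\begin{lemma}
\label{l:convex}
Let $F(x)=\sum_v f_v(x(v))$, where each $f_v:\mathbb R\to\mathbb R$ is convex. In a fair round, $F(x')-F(x)$ is at most the sum, over the transfers of the round, of the change in $F$ caused by applying that transfer alone to $x$.
\end{lemma}
\begin{proof}
Suppose that $v$ has load $s$, receives $\alpha\ge0$ and sends $\beta\ge0$. By convexity, $f_v(s+\alpha-\beta)-f_v(s-\beta)\le f_v(s+\alpha)-f_v(s)$. Hence
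\[
f_v(s+\alpha-\beta)-f_v(s)\le[f_v(s+\alpha)-f_v(s)]+[f_v(s-\beta)-f_v(s)].
\]
Each node has at most one incoming and one outgoing transfer, so summing over $v$ proves the claim. \qed
\end{proof}

As in \cite{DDK}, the \emph{potential} of a state is $p(x)=\sum_v(x(v)-L_{avg})^2$, where $L_{avg}$ is the average load. Let $R=p(x)-p(x')$ be its drop in a round. The next lemma is from \cite{DDK}, and the one after it is a variant of the shortest path arguments of \cite{DDK,GMPS}.

\begin{lemma}
\label{l:fair}
A fair round neither raises $L_{max}$ nor lowers $L_{min}$. It satisfies $R\ge2\sum\ell^2$, where $\ell$ runs over the amounts of its transfers.
\end{lemma}
\begin{proof}
If $u$ sends $\ell$ to $v$, then $x'(v)\le x(v)+\ell\le x(u)$ and $x'(u)\ge x(u)-\ell\ge x(v)$. Only receivers can gain load and only senders can lose it, so the first claim follows. Applied alone, this transfer changes $p$ by $-2\ell(x(u)-x(v)-\ell)\le-2\ell^2$. Now use Lemma~\ref{l:convex}. \qed
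\end{proof}

\begin{lemma}
\label{l:path}
In a round of Algorithm~\ref{alg}, any two nodes $u,v$ at distance at most $r$ satisfy
$|x(u)-x(v)|\le\sqrt{8rR}+\rho r$.
\end{lemma}
\begin{proof}
Let $d_1,d_2,\dots$ be the absolute load differences on the edges of a shortest path from $u$ to $v$. If $\phi(d_i)>0$, the more loaded end of the $i$th edge proposes at least $\phi(d_i)$ to some neighbor $w_i$. Hence $w_i$ receives at least $\phi(d_i)$.

Since the path is shortest, the path nodes adjacent to any fixed node $w$ lie among three consecutive ones. So $w=w_i$ for at most four indices $i$. By Lemma~\ref{l:fair}, $R\ge\frac12\sum_i\phi(d_i)^2$. The Cauchy--Schwarz inequality now gives
\[
|x(u)-x(v)|\le\sum_i d_i\le2\sum_i\phi(d_i)+\rho r\le2\sqrt{2rR}+\rho r ,
\]
which is the claimed bound. \qed
\end{proof}

\begin{lemma}
\label{l:halve}
Let $H>0$ and $H\ge4\rho D$. If the discrepancy is at most $H$, then after $32nD$ more rounds of Algorithm~\ref{alg} it is at most $H/2$.
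\end{lemma}
\begin{proof}
The sum of squared deviations is smallest around the average. Comparing with the midpoint of the load range, we get $p(x)\le nH^2/4$.

If the claim fails, then by Lemma~\ref{l:fair} the discrepancy exceeds $H/2$ at the start of each of the $32nD$ rounds. In each of them, Lemma~\ref{l:path} gives $\sqrt{8DR}>H/2-\rho D\ge H/4$, that is, $R>H^2/(128D)$. The total drop then exceeds $nH^2/4$, which is impossible. \qed
\end{proof}

\begin{theorem}
\label{t:cont}
Let $0<\epsilon<K$. The continuous algorithm is monotonic, and its discrepancy is at most $\epsilon$ after $32nD\lceil\log(K/\epsilon)\rceil$ rounds.
\end{theorem}
\begin{proof}
Use Lemma~\ref{l:fair}, and apply Lemma~\ref{l:halve} with $H=K,K/2,K/4,\dots$ \qed
\end{proof}

\subsection{Analysis of the Discrete Algorithm}

Lemma~\ref{l:halve} brings the discrepancy down to $O(D)$. Beyond that point we need another measure of progress. Throughout this subsection, $x_0,x_1,\dots$ is an execution of the discrete algorithm. A 1-Balanced state produces no proposals, so it never changes.

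Call a function $g:V\to\mathbb Z$ \emph{Lipschitz} if $|g(u)-g(v)|\le1$ for every edge $uv$. With $z^+=\max\{z,0\}$, define the \emph{deficit} of a state $x$ with respect to $g$ by
\[
\dfc(x,g)=\sum_{v}(g(v)-x(v))^+ .
\]

\begin{lemma}
\label{l:deficit}
If $g$ is Lipschitz, then every round satisfies $\dfc(x',g)\le\dfc(x,g)$. The inequality is strict if the round has a transfer from a node $u$ with $x(u)>g(u)$ to a node $v$ with $x(v)<g(v)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:convex}, it is enough to consider one transfer, of $\ell\ge1$ units from $u$ to $v$, applied alone. Put $\alpha=x(u)-g(u)$ and $\beta=g(v)-x(v)$. The transfer is fair and $g$ is Lipschitz, so $\alpha+\beta\ge2\ell-1\ge\ell$.

The term of $u$ in the deficit grows by $\min\{\ell,(\ell-\alpha)^+\}$, and the term of $v$ falls by $\min\{\ell,\beta^+\}$. Since $\ell-\alpha\le\beta$, the deficit does not grow. If $\alpha,\beta\ge1$, then $\alpha+\beta\ge\max\{2,2\ell-1\}>\ell$. In this case $(\ell-\alpha)^+<\min\{\ell,\beta\}$, and the deficit falls. \qed
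\end{proof}

Define the \emph{base} of the state $x_t$ by
\[
y_t(v)=\min_{w\in V}\bigl(x_t(w)+\dist(v,w)\bigr).
\]
It is the largest Lipschitz function that is nowhere above $x_t$. Thus $x_t$ is 1-Balanced exactly when $x_t=y_t$. Since $\dfc(x_t,y_t)=0$, Lemma~\ref{l:deficit} gives $y_t\le x_{t+1}$, and therefore
\begin{equation}
\label{e:base}
y_t\le y_{t+1}.
\end{equation}

A \emph{slot} is a pair $(v,h)\in V\times\mathbb Z$, and $h$ is its \emph{height}. At time $t$, this slot is \emph{frozen} if $h\le y_t(v)$, \emph{loose} if $y_t(v)<h\le x_t(v)$, and \emph{empty} if $h>x_t(v)$. By \eqref{e:base}, a frozen slot stays frozen. The \emph{cone} of a node $s$ is the set of slots
\[
C_s=\{(v,h):h\le c_s(v)\},\qquad\text{where } c_s(v)=x_0(s)-\dist(s,v).
\]
The function $c_s$ is Lipschitz. Let $W$ be the largest number of slots in one cone that are not frozen at time 0:
\[
W=\max_{s}\sum_v\bigl(c_s(v)-y_0(v)\bigr)^+ .
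\]

We first trace a late imbalance back to a single cone.

\begin{lemma}
\label{l:chain}
Suppose that $x_T$ is not 1-Balanced. Then there are nodes $u_0,\dots,u_T$ such that the heights $h_t=x_t(u_t)$ satisfy $h_0\ge h_1\ge\dots\ge h_T$, and each slot $(u_t,h_t)$ lies in $C_{u_0}$ and is loose at time $t$.
\end{lemma}
\begin{proof}
Choose $u_T$ with $x_T(u_T)>y_T(u_T)$, and go backward in time. If $u_{t+1}$ receives $\ell\ge1$ units in the round from $x_t$ to $x_{t+1}$, let $u_t$ be the sender. Then
\[
h_{t+1}\le x_t(u_{t+1})+\ell\le x_t(u_t)-\ell\le h_t-1 .
\]
Otherwise let $u_t=u_{t+1}$, so that $h_{t+1}\le h_t$. In both cases,
\[
h_{t+1}+\dist(u_t,u_{t+1})\le h_t .
\]
Summing these inequalities gives $h_t\le h_0-\dist(u_0,u_t)$, so $(u_t,h_t)\in C_{u_0}$.

The slot $(u_T,h_T)$ is loose at time $T$. If $(u_{t+1},h_{t+1})$ is loose at time $t+1$, then by \eqref{e:base} and the Lipschitz property,
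\[
y_t(u_t)\le y_{t+1}(u_{t+1})+\dist(u_t,u_{t+1})<h_{t+1}+\dist(u_t,u_{t+1})\le h_t .
\]
Hence $(u_t,h_t)$ is loose at time $t$. \qed
\end{proof}

Now fix a cone $C=C_s$, and write $c=c_s$. For an integer $h$, count the following slots of $C$ at time $t$:
\begin{itemize}
\item $N_t(h)$ is the number of loose slots of height exactly $h$;
\item $A_t(h)$ is the number of empty slots of height less than $h$;
\item $B_t(h)$ is the number of slots of height at least $h$ that are not frozen.
\end{itemize}
Put $M_t(h)=A_t(h)+B_t(h)$. This is the number of empty slots in $C$, plus the number of its loose slots of height at least $h$. None of these slots is frozen at time 0. Hence
\begin{equation}
\label{e:M}
0\le M_t(h)\le W,\qquad M_t(h)=M_t(h+1)+N_t(h).
\end{equation}

\begin{lemma}
\label{l:front}
For all $t$ and $h$, we have $M_{t+1}(h)\le M_t(h)$. The inequality is strict if $N_t(h)\ge1$ and $N_t(h-1)=0$.
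\end{lemma}
\begin{proof}
The function $g=\min\{c,h-1\}$ is Lipschitz, and $A_t(h)=\dfc(x_t,g)$. So $A_t(h)$ does not grow with $t$, by Lemma~\ref{l:deficit}. Neither does $B_t(h)$, by \eqref{e:base}.

Assume that $(u,h)\in C$ is loose at time $t$ and that $N_t(h-1)=0$. The slot $(u,h-1)$ lies in $C$ and is neither empty nor loose. So it is frozen, and $y_t(u)=h-1$. As $y_t$ and $c$ are Lipschitz, every neighbor $v$ of $u$ satisfies
\begin{equation}
\label{e:nbr}
x_t(v)\ge y_t(v)\ge h-2,\qquad c(v)\ge h-1 .
\end{equation}

Since $y_t(u)<x_t(u)$, the minimum defining $y_t(u)$ is attained at a node $w\ne u$. Let $v'$ be the node that follows $u$ on a shortest path to $w$. Then $y_t(v')\le h-2$, so the slot $(v',h-1)$ is not frozen. It lies in $C$ by \eqref{e:nbr}, so it is not loose either. Hence it is empty, that is, $x_t(v')\le h-2$.

Together with \eqref{e:nbr}, this shows that the least load of a neighbor of $u$ is exactly $h-2$. As $x_t(u)\ge h$, node $u$ proposes to a neighbor $v$ with $x_t(v)=h-2$. Node $v$ therefore accepts a proposal from some node $u'$, and $x_t(u')\ge x_t(v)+2=h$. Now $x_t(u')>g(u')$, and $x_t(v)<h-1=g(v)$ by \eqref{e:nbr}. By Lemma~\ref{l:deficit}, $A_{t+1}(h)<A_t(h)$. \qed
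\end{proof}

Let $b(s,r)$ be the number of nodes within distance $r$ of $s$, and put
\[
\vol(K)=\max_s\sum_{r=0}^{K-1}b(s,r)=\max_s\sum_v\bigl(K-\dist(s,v)\bigr)^+ .
\]

\begin{theorem}
\label{t:local}
On every static connected graph, the discrete algorithm reaches a 1-Balanced state within $2W+K\le3\vol(K)\le3nK$ rounds.
\end{theorem}
\begin{proof}
Suppose that $x_T$ is not 1-Balanced. Take the nodes $u_t$ and heights $h_t$ of Lemma~\ref{l:chain}, and use the cone $C_{u_0}$. Then $N_t(h_t)\ge1$ for $0\le t\le T$. Define
\[
\Psi_t=\max\{\,h+2M_t(h) : h\in\mathbb Z,\ h\le h_t\,\}.
\]
The maximum exists because $M_t$ is bounded. We claim that $\Psi_{t+1}\le\Psi_t-1$ for $t<T$.

Take any integer $h\le h_{t+1}$, and note that $h\le h_t$. If $h+2M_t(h)\le\Psi_t-1$, then $h+2M_{t+1}(h)\le\Psi_t-1$ by Lemma~\ref{l:front}. Otherwise $h$ attains the maximum at time $t$, and we compare it with the two adjacent heights using \eqref{e:M}.
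\begin{itemize}
\item The value at $h-1$ is $\Psi_t-1+2N_t(h-1)$. It is at most $\Psi_t$, so $N_t(h-1)=0$.
\item If $h<h_t$, the value at $h+1$ is $\Psi_t+1-2N_t(h)$. It is at most $\Psi_t$, so $N_t(h)\ge1$. If $h=h_t$, we already know that $N_t(h)\ge1$.
\end{itemize}
By the strict case of Lemma~\ref{l:front}, $h+2M_{t+1}(h)\le\Psi_t-2$. This proves the claim.

We have $\Psi_0\le h_0+2W$ and $\Psi_T\ge h_T+2$. By Lemma~\ref{l:fair}, $h_0-h_T\le K$. Hence $T\le\Psi_0-\Psi_T<2W+K$.

Finally, $y_0$ is nowhere below the least initial load, so $c_s(v)-y_0(v)\le K-\dist(s,v)$. This gives $W\le\vol(K)$. Also, $K\le\vol(K)\le nK$. \qed
\end{proof}

\begin{corollary}
\label{c:degree}
The discrete algorithm reaches a 1-Balanced state within $3K^2$ rounds on paths and cycles, and within $18(\Delta-1)^{K-1}$ rounds on graphs of maximum degree $\Delta\ge3$.
\end{corollary}
\begin{proof}
In the first case $b(s,r)\le2r+1$, so $\vol(K)\le K^2$. In the second case $b(s,r)\le3(\Delta-1)^r$, so $\vol(K)\le6(\Delta-1)^{K-1}$. \qed
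\end{proof}

\begin{theorem}
\label{t:disc}
The discrete algorithm is monotonic. On every static connected graph, it reaches a 1-Balanced state within $32nD\log(1+K/D)$ rounds and stays in that state.
\end{theorem}
\begin{proof}
Monotonicity follows from Lemma~\ref{l:fair}. By concavity, $\log(1+z)\ge z/2$ for $0\le z\le4$. So if $K\le4D$, Theorem~\ref{t:local} gives the bound $3nK\le6nD\log(1+K/D)$.

If $K>4D$, put $j=\lceil\log(K/(4D))\rceil\le\log(K/D)-1$. Apply Lemma~\ref{l:halve} with $H=K/2^i$ for $i=0,\dots,j-1$. After $32nDj$ rounds the discrepancy is at most $4D$. By Theorem~\ref{t:local}, applied to the state at that time, $12nD$ more rounds suffice. The total is at most $32nD\log(K/D)$. \qed
\end{proof}

\noindent\emph{Remark\/}: Lemmas~\ref{l:convex}--\ref{l:path} concern one round at a time. Hence Theorem~\ref{t:cont} remains true if the edges change between rounds, as long as the diameter is always at most $D$. Theorems~\ref{t:local} and~\ref{t:disc} do need a static graph, as the following example shows.

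Let $K=4s$. Take a path $z_0,\dots,z_K$ in which $z_j$ has load $j$. Add $m\ge K$ extra nodes of load $K$ and $m$ extra nodes of load $0$. By default, an extra node of current load $j$ is a leaf attached to $z_j$. Choose extra nodes with loads $j>3s$ and $i<s$. Attach the first to $z_{j-2}$ for one round, in which it sends one unit. This unit then descends the path by one edge per round. When it reaches $z_{i+2}$, attach the second node there for one round, in which it receives the unit. No other transfers occur, and the path has its original loads again.

This takes $j-i-2\ge2s$ rounds and can be done $ms$ times. So on changing trees of diameter at most $D=K+2$, the state can fail to be 1-Balanced in the current graph for $\Omega(nD^2)$ consecutive rounds.

\section{Lower Bounds for Fair Load Balancing Algorithms}
\label{s:lower}

Throughout this section, $n\ge4$ and $2\le D<n$. We assume $K\ge4$ in the discrete setting and $K\ge8\epsilon$ in the continuous one. An \emph{$(n,D,K)$-instance} is a tree with at most $n$ nodes and diameter at most $D$, with initial discrepancy at most $K$. The bounds of Theorems~\ref{t:cont} and~\ref{t:disc} are non-decreasing in $n$, $D$ and $K$, so they hold for all these instances.

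\subsection{Arbitrary Fair Algorithms}

For $m\ge k\ge1$, define a tree $G_{m,k}$ and a \emph{position} $\xi(v)$ for each of its nodes. Start with a \emph{spine}, which is a path of $2k-1$ nodes at positions $-(k-1),\dots,k-1$. Attach $m$ leaves at position $-k$ to its first node, and $m$ leaves at position $k$ to its last node. The tree has at most $4m$ nodes and diameter $2k$, and $\sum_v\xi(v)=0$. Put
\[
\tau=mk,\qquad S=\sum_v\xi(v)^2\ge2mk^2,
\]
\[
a_t=\frac1S\sum_v\xi(v)x_t(v),\qquad q_t=\frac{p(x_t)}S .
\]
Thus $a_t$ is the least squares slope of the load as a function of position. We start from $x_0(v)=\sigma(k+\xi(v))$, where $\sigma>0$ is an integer in the discrete setting. This state has discrepancy $2k\sigma$, and $a_0=\sigma$, $q_0=\sigma^2$.

\begin{lemma}
\label{l:slope}
Every sequence of fair rounds on $G_{m,k}$ has the following properties.
\begin{enumerate}
\item $|a_{t+j}-a_t|\le\sqrt{j(q_t-q_{t+j})/\tau}$ for all $t,j\ge0$.
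\item The discrepancy of $x_t$ is at least $ka_t$. If $x_t$ is 1-Balanced, then $a_t\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every transfer involves a spine node, so a round has at most $4k$ transfers. A transfer of amount $\ell$ changes $\sum_v\xi(v)x(v)$ by $\pm\ell$. Sum over the transfers of $j$ rounds. By the Cauchy--Schwarz inequality and Lemma~\ref{l:fair},
\[
S\,|a_{t+j}-a_t|\le\sum\ell\le\sqrt{4kj\sum\ell^2}\le\sqrt{2kjS(q_t-q_{t+j})}.
\]
Since $2k/S\le1/\tau$, the first claim follows.

Subtracting a constant from all loads does not change $a_t$. If the discrepancy is $H$, subtract the midpoint of the load range. This gives $Sa_t\le4m\cdot k\cdot H/2$, so $ka_t\le H$. If $x_t$ is 1-Balanced, subtract the load of the node at position 0. The value at each node $v$ is then at most $|\xi(v)|$ in absolute value, so $a_t\le1$. \qed
\end{proof}

\begin{lemma}
\label{l:line}
Consider the path with nodes $0,\dots,D$ and loads $x_0(i)=\sigma i$, and let $\theta=\pi/(D+1)$. After any $t$ fair rounds, some edge has load difference at least $\sigma e^{-t\theta^2}$, and the discrepancy is at least $\frac12\sigma De^{-t\theta^2}$.
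\end{lemma}
\begin{proof}
Put $d_i=x(i)-x(i-1)$ for $1\le i\le D$. If all $d_i$ are non-negative, a fair round moves some amount $\ell_i\in[0,d_i/2]$ from $i$ to $i-1$, and nothing in the other direction. With $\ell_0=\ell_{D+1}=0$, the new differences are $d'_i=d_i-2\ell_i+\ell_{i-1}+\ell_{i+1}\ge0$. So the differences are always non-negative.

Let $w_i=\sin(i\theta)$ and $Z=\sum_iw_id_i$. We have $w_0=w_{D+1}=0$ and $w_{i-1}+w_{i+1}=2w_i\cos\theta$. Hence
\[
Z'=Z-2(1-\cos\theta)\sum_iw_i\ell_i\ge Z\cos\theta\ge Ze^{-\theta^2},
\]
where the last step uses $\theta\le\pi/3$. After $t$ rounds, $Z\ge\sigma e^{-t\theta^2}\sum_iw_i$, which gives the first claim. For the second, the discrepancy is $\sum_id_i\ge Z$, and $\sum_iw_i\ge\sum_iw_i^2=(D+1)/2$. \qed
\end{proof}

\begin{theorem}
\label{t:fair}
Let $n\ge4$ and $2\le D<n$. For $K\ge4$, there is a discrete $(n,D,K)$-instance on which every fair algorithm needs
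\[
\Omega\bigl(n\min\{K,D\}+D^2\log(1+K/D)\bigr)
\]
rounds to reach a 1-Balanced state. For $K\ge8\epsilon$, there is a continuous one on which every fair algorithm needs $\Omega(nD+D^2\log(K/\epsilon))$ rounds to reach discrepancy $\epsilon$.
\end{theorem}
\begin{proof}
It suffices to give an instance for each term of the sum.

For the first term, use $G_{m,k}$ with $m=\lfloor n/4\rfloor$. In the discrete setting, take $k=\lfloor\min\{n,2D,K\}/4\rfloor$ and $\sigma=2$. In the continuous setting, take $k=\lfloor\min\{n,2D\}/4\rfloor$ and $\sigma=K/(2k)$. If the aim is reached at time $T$, then $a_T\le\sigma/2$ by Lemma~\ref{l:slope}(2). Lemma~\ref{l:slope}(1) gives $\sigma/2\le\sigma\sqrt{T/\tau}$. So $T\ge mk/4$, which has the required order.

For the second term, use Lemma~\ref{l:line}. In the continuous setting, $\sigma=K/D$ gives $T\ge\theta^{-2}\ln(K/(2\epsilon))$. In the discrete setting with $K\ge8D$, the choice $\sigma=\lfloor K/D\rfloor$ gives $T\ge\theta^{-2}\ln\sigma$. In the discrete setting with $K<8D$, the second term is $O(D\min\{K,D\})$, so the first term covers it. \qed
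\end{proof}

Lemma~\ref{l:line} with $\sigma=2$ and $D=\lfloor K/2\rfloor$ also shows that the bound $O(K^2)$ for paths in Corollary~\ref{c:degree} is optimal among fair algorithms.

\subsection{Single Proposal Algorithms}

For Algorithm~\ref{alg}, the cost $\Omega(\tau)$ is paid for every halving of the slope. The reason is that the loads stay close to an affine function of position.

\begin{lemma}
\label{l:slow}
Let $\Gamma=2^{13}$, $k\ge\Gamma$, $m\ge\Gamma k$ and $J=\lfloor\tau/8\rfloor$. Run Algorithm~\ref{alg} on $G_{m,k}$ from the state $x_0$ above. Then $a_{iJ}\ge\sigma2^{-i}$ for every integer $i\ge0$ with $\sigma2^{-i}\ge\rho$.
\end{lemma}
\begin{proof}
Consider one round, with values $a,q$ before it and $a',q'$ after it. Its potential drop is $R=S(q-q')$.

\emph{Step 1: distance from an affine function.} The vector $\xi$ is orthogonal to the constants. So $S(q-a^2)$ is the minimum of $\sum_v(x(v)-f(v))^2$ over all affine functions $f$ of position. Choose one leaf at position $-k$ and one at position $k$, and let $f$ agree with $x$ at both.

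By Lemma~\ref{l:path}, nodes within distance $r$ have squared load difference at most $16rR+2\rho r^2$. Every leaf is within distance 2 of the chosen leaf at its position, so it contributes at most $32R+8\rho$ to the sum. At a spine node, $f$ lies between the loads of the two chosen leaves, and both are within distance $2k$. So a spine node contributes at most $32kR+8\rho k^2$. Altogether,
\[
S(q-a^2)\le64(m+k^2)R+16\rho(m+k^3).
\]
By our assumptions, $m+k^2\le2\tau/\Gamma$ and $m+k^3\le S/\Gamma$. Therefore
\begin{equation}
\label{e:affine}
q\le a^2+\frac{\tau(q-q')}{64}+\frac\rho4 .
\end{equation}

\emph{Step 2: if $a>0$, $a\ge\rho$ and $q\le2a^2$, then $q'\le2a'^2$.} Put $\delta=\sqrt{(q-q')/\tau}$. By Lemma~\ref{l:slope}(1), $|a'-a|\le\delta$, so $a'^2\ge a^2-2a\delta$. If $\tau\delta\ge4a$, then
\[
q'=q-\tau\delta^2\le2a^2-4a\delta\le2a'^2 .
\]
If $\tau\delta<4a$, then $\tau(q-q')=(\tau\delta)^2<16a^2$. Since $\rho\le a^2$, inequality \eqref{e:affine} gives $q'\le q\le\frac32a^2$. On the other hand, $2a'^2\ge2a^2(1-8/\tau)\ge\frac32a^2$.

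\emph{Step 3: induction on $i$.} We prove the lemma together with the inequality $q_{iJ}\le2a_{iJ}^2$. Both hold for $i=0$. Suppose that they hold at time $t=iJ$, and that $\sigma2^{-i-1}\ge\rho$. For $0\le j\le J$, Lemma~\ref{l:slope}(1) gives
\[
|a_{t+j}-a_t|\le\sqrt{Jq_t/\tau}\le a_t/2 .
\]
Hence $a_{t+j}\ge\sigma2^{-i-1}$ for all these $j$. So Step 2 applies to each of the $J$ rounds in turn, and both statements hold at time $(i+1)J$. \qed
\end{proof}

\begin{theorem}
\label{t:tight}
Let $n\ge4$ and $2\le D<n$. However ties are broken, the worst-case number of rounds over $(n,D,K)$-instances is $\Theta(nD\log(1+K/D))$ for the discrete algorithm with $K\ge4$, and $\Theta(nD\log(K/\epsilon))$ for the continuous algorithm with $K\ge8\epsilon$.
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{t:cont} and~\ref{t:disc}. In the discrete setting with $K<8D$, the lower bound follows from Theorem~\ref{t:fair}. So assume $K\ge8D$ in that setting. Once the aim is reached it is never lost, so it suffices to find a late state that misses it. Put $m=\lfloor n/4\rfloor$.

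Suppose first that $D\ge8\Gamma^2$, and put $k=\lfloor D/(8\Gamma)\rfloor$. Then $k\ge\Gamma$ and $\Gamma k\le n/8\le m$. So Lemma~\ref{l:slow} applies, with $J=\Omega(nD)$. We combine it with Lemma~\ref{l:slope}(2).
\begin{itemize}
\item In the discrete setting, take $\sigma=\lfloor K/(2k)\rfloor\ge K/D$ and $i=\lceil\log\sigma\rceil-1$. Then $a_{iJ}\ge\sigma2^{-i}>1$, so $x_{iJ}$ is not 1-Balanced.
\item In the continuous setting, take $\sigma=K/(2k)$ and $i=\lceil\log(K/\epsilon)\rceil-2$. Then $x_{iJ}$ has discrepancy at least $K2^{-i-1}>\epsilon$.
\end{itemize}
In both cases $iJ$ has the required order.

If $D<8\Gamma^2$, then $D$ is bounded by a constant, and we use the star $G_{m,1}$. Let $\sigma=K/2$ in the continuous setting, and let $\sigma$ be the largest power of two not exceeding $K/2$ in the discrete one. Suppose that the center has load $\sigma$, that $m$ leaves have load $\sigma+s$, and that $m$ leaves have load $\sigma-s$. Here $s>0$, and $s$ is even in the discrete setting. In each of the next $m$ rounds, the center receives $s/2$ from a leaf of load $\sigma+s$ and sends $s/2$ to a leaf of load $\sigma-s$. After these rounds the state has the same form, with $s/2$ in place of $s$. Initially $s=\sigma$. So the discrete algorithm takes $\Omega(n\log K)$ rounds, and the continuous one takes $\Omega(n\log(K/\epsilon))$ rounds. \qed
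\end{proof}

\section{Conclusions}
\label{s:concl}

We have determined, up to constant factors, the worst-case running times of the two single proposal algorithms on static graphs. The term $nD^2$ in the earlier discrete bound disappears because transfers at different heights proceed concurrently. That term is unavoidable for the discrete algorithm when the graph may change.

When $D=o(n)$ and $K/D$ (or $K/\epsilon$) is unbounded, a gap of at most a logarithmic factor remains between these algorithms and our lower bound for all fair algorithms. We do not know whether another local fair algorithm closes it. We have also not analyzed the multi-neighbor and asynchronous algorithms of \cite{DDK}, whose stated bound is $O(nK^2)$. It would be interesting to extend Theorem~\ref{t:local} to them.

\end{document}
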